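# A box dichotomy for distributed quantized mirror descent over time-varying directed graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** The distributed quantized mirror descent (DQMD) algorithm of Xiong, Zhang, Yuan and Xu rounds each state to a grid of spacing $1/\Delta_t$ and discards the rounding when it violates the constraint. Its known error bound for strongly convex problems vanishes only if $\Delta_t$ grows faster than $t$. This paper studies when slower growth suffices for the probabilistic quantizer. On an axis-parallel box, with a separable mirror map having a Lipschitz Hessian, every nondecreasing unbounded resolution gives mean-square convergence. Conversely, take the Euclidean mirror map and a regularly growing sublinear resolution, such as $t^\beta$ with $0<\beta<1$. Then every compact convex set that contains the origin in its interior and is not a box carries a quadratic problem on which the algorithm fails almost surely, over every admissible network. For general constraint sets and mirror maps and $\Delta_t=\alpha t^\beta$ with $1\le\beta\le3/2$, the worst-case mean-square error after $T$ rounds is shown to have exact order $T^{2-2\beta}$.

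**Keywords** distributed convex optimization, mirror descent, probabilistic quantization, constraint geometry, lower bound

## 1 Introduction

In distributed convex optimization, the nodes of a network minimize a sum of private objectives by alternating local descent with averaging [2, 3]. When the links have limited capacity, the simplest remedy is to round every state before sending it. With a fixed grid, this gives convergence to a neighborhood of the optimum [4]. Xiong et al. [1] combined mirror descent with a grid of shrinking spacing $1/\Delta_t$. To preserve feasibility, their DQMD algorithm sends the unrounded point whenever the rounded point leaves the constraint set. For both deterministic and probabilistic rounding, they bounded the mean-square error of the averaged state by

$$O\Big(\frac{\ln T}{T}+\frac1T\sum_{t=1}^T\frac{t}{\Delta_t}\Big).$$

This leaves two questions. (i) Is superlinear growth of $\Delta_t$ necessary, even when the rounding is unbiased? (ii) When the growth is superlinear, what is the true rate?

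Other exact methods modify the iteration. The consensus step is damped in [5, 6]. Amplified differences of states are transmitted in [7], with an amplification exponent above $1/2$. Moving quantization intervals are used in [8] and, for mirror descent, in [9]. Such methods can be much more economical in bits than DQMD, but their analyses do not cover plain rounding followed by averaging.

Three works are closer to the present one. For a single node and a fixed grid of spacing $h$, Li et al. [10] obtained the error $O(\ln T/T+h)$ under stochastic rounding. They also described the small-step dynamics as a walk that changes one coordinate at a time. Their argument needs each step to start on the grid, which averaging and grid refinement both prevent. Aysal et al. [11] showed that probabilistic rounding drives a pure averaging network to a common grid point with the correct expectation. Magnússon et al. [12] gave examples in which constraints create false stationary points for quantized gradient directions.

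We show that the answer to (i) depends on the shape of the constraint set. Under the standing assumptions of [1], recalled in Section 2, the contributions are the following.

(1) On a box, with probabilistic rounding and a separable mirror map having a Lipschitz Hessian, the error is $O\big((1+\sum_{t\le T}1/\Delta_t)/T\big)$. Thus $\Delta_t$ may tend to infinity arbitrarily slowly. The resulting order $T^{-\beta}$ is attained for $\Delta_t=\lceil t^\beta\rceil$, $0<\beta\le1$.

(2) For the Euclidean mirror map and regularly growing sublinear resolutions, boxes are the only compact convex sets with the origin in their interior on which probabilistic DQMD solves every problem. On any other such set it fails almost surely on some quadratic problem, even though all nodes have the same objective. On a ball of dimension at least two, it fails to compute the projection of almost every exterior point.

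(3) For general sets and $\Delta_t=\alpha t^\beta$, $1\le\beta\le3/2$, the bound $O(T^{1-\beta})$ of [1] improves to $O(T^{2-2\beta})$, and this order is attained by both quantizers.

Section 2 recalls the setting. Section 3 proves the upper bounds and the dichotomy. Section 4 treats the ball, Section 5 gives the matching examples, and Section 6 concludes.

**Notation.** $\|\cdot\|$ is the Euclidean norm, $e_k$ is the $k$-th unit vector, and a bar denotes an average over the nodes. A *box* is a product of nondegenerate compact intervals. The positive constants $C$ and $c$ may change from line to line. They may depend on the problem, the network and the resolution sequence, but not on time.

## 2 Problem and algorithm

### 2.1 Problem formulation

A network of $N\ge1$ nodes solves

$$\min\ f(u)=\sum_{i=1}^N f_i(u)\quad\text{s.t. } u\in U,\tag{1}$$

where $U\subset\mathbb R^n$ is compact and convex and $f_i$ is a convex function held by node $i$. The minimizer is $u^*$. At time $t$, node $i$ gives weight $[W(t)]_{ij}$ to the message of node $j$.

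### 2.2 Assumptions and lemmas

For a differentiable mirror map $\varphi$, let $B_\varphi(x,u)=\varphi(x)-\varphi(u)-\langle\nabla\varphi(u),x-u\rangle$. The following assumptions hold throughout.

**Assumption 1.** Each $W(t)$ is doubly stochastic. Its diagonal entries and its nonzero entries are at least $\epsilon\in(0,1)$. For some $H$ and every integer $p\ge0$, the union of the graphs at times $pH+1,\dots,(p+1)H$ is strongly connected.

**Assumption 2.** On $U$, the map $\varphi$ is $\delta_\varphi$-strongly convex with $L_\varphi$-Lipschitz gradient, and $B_\varphi$ is convex in its second argument.

**Assumption 3.** For some $\delta_f>0$ and all $x,u\in U$, the subgradients $d_i(u)$ of $f_i$ satisfy $\|d_i(u)\|\le D$ and

$$f_i(x)\ge f_i(u)+\langle d_i(u),x-u\rangle+\delta_fB_\varphi(x,u).$$

**Lemma 1** ([4]; see also [1, Lemma 1]). There are $\theta_1>0$ and $\theta_2\in(0,1)$ such that, for all $t\ge s$ and all $i,j$,

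$$|[W(t)\cdots W(s)]_{ij}-1/N|\le\theta_1\theta_2^{t-s+1}.$$

### 2.3 Quantizers

The resolution $\Delta_t>0$ is deterministic and nondecreasing, and $h_t=1/\Delta_t$. Consider a coordinate $(j+\theta)h_t$ with $j\in\mathbb Z$ and $0\le\theta<1$. The deterministic quantizer $Q_d^t$ returns $jh_t$. The probabilistic quantizer $Q_p^t$ returns $(j+1)h_t$ with probability $\theta$ and $jh_t$ otherwise, using independent randomness for each coordinate, node and time.

We write $\mathcal F_t$ for the history of the roundings through time $t$, and $\mathbb E_t$ for expectation given $\mathcal F_t$.

### 2.4 Distributed quantized mirror descent algorithm

From fixed initial states $u_i^1\in U$, with step sizes $\gamma_t=1/(\delta_ft)$, the algorithm of [1] is

$$v_i^t=\arg\min_{x\in U}\{\gamma_t\langle d_i(u_i^t),x\rangle+B_\varphi(x,u_i^t)\},\tag{2}$$

$$p_i^t=\begin{cases}Q^t(v_i^t),&Q^t(v_i^t)\in U,\\ v_i^t,&\text{otherwise},\end{cases}\tag{3}$$

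$$u_i^{t+1}=\sum_{j=1}^N[W(t)]_{ij}p_j^t.\tag{4}$$

We say that node $i$ *proposes* $Q^t(v_i^t)$, and that (3) *accepts* or *rejects* the proposal. The outputs and their error are

$$\hat u_j^T=\frac1T\sum_{t=1}^Tu_j^t,\qquad \mathcal E_T=\max_j\mathbb E\|\hat u_j^T-u^*\|^2.$$

**Remark 1.** Step (2) merges the mirror and projection steps of [1]. We have made explicit three conventions that are implicit there: $U$ is closed, the diagonal weights are positive, and the roundings are independent.

## 3 Convergence analysis

### 3.1 Upper bounds

We begin with three lemmas. The first two are standard estimates, of the kind used in [1, 13]. The third constructs a Lyapunov function on which probabilistic rounding has no expected cost. Put

$$G(x)=B_\varphi(u^*,x),\qquad g_t=\frac1N\sum_iG(u_i^t),\qquad \kappa=\frac{\delta_\varphi}{L_\varphi},\qquad\tilde h_t=h_{\lceil t/2\rceil}.$$

By Assumption 2, $\frac{\delta_\varphi}2\|x-u^*\|^2\le G(x)\le\frac{L_\varphi}2\|x-u^*\|^2$ on $U$.

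**Lemma 2.** For either quantizer,

$$\|v_i^t-u_i^t\|\le \frac Ct,\qquad R_t:=\max_{i,j}\|u_i^t-u_j^t\|\le C\Big(\frac1t+\tilde h_t\Big),\tag{5}$$

$$\frac1N\sum_iG(v_i^t)\le\Big(1-\frac{1+\kappa}t\Big)g_t+\frac Ct\Big(\frac1t+\tilde h_t\Big).\tag{6}$$

*Proof.* With indices omitted, the optimality condition of (2) reads

$$\gamma_t\langle d,v-x\rangle\le B_\varphi(x,u)-B_\varphi(x,v)-B_\varphi(v,u),\qquad x\in U.$$

Taking $x=u$ gives $\|v-u\|\le D\gamma_t/\delta_\varphi$. Since $\|p-v\|\le\sqrt n\,h_t$, Lemma 1 gives $R_t\le C\sum_{s\le t}\theta_2^{t-s}(1/s+h_s)$. Splitting this sum at $t/2$ proves (5).

Taking $x=u^*$ and using Assumption 3 gives

$$G(v_i^t)\le(1-1/t)G(u_i^t)-\gamma_t\big(f_i(u_i^t)-f_i(u^*)\big)+C/t^2.$$

The function $f$ is $N\delta_f\delta_\varphi$-strongly convex on $U$. Hence, for each $j$,

$$\sum_if_i(u_i^t)\ge f(u_j^t)-NDR_t\ge f(u^*)+N\delta_f\kappa G(u_j^t)-NDR_t.$$

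Averaging the first inequality over $i$ and the second over $j$ proves (6). ∎

**Lemma 3.** Let $b>1$ and $q_t\ge0$. Suppose that $E_t\ge\mathbb Eg_t$ and

$$E_{t+1}\le\Big(1-\frac bt\Big)E_t+\frac Ct\Big(\frac1t+q_t\Big).$$

Then $\mathcal E_T\le C(1+\sum_{t\le T}q_t)/T$. If $q_t=O(t^{-\mu})$ with $0\le\mu\le1$, then both $E_T$ and $\mathcal E_T$ are $O(T^{-\mu})$.

*Proof.* Use $1-b/t\le(1-1/t)^b$, multiply by $t^b$ and sum. This gives

$$E_{t+1}\le \frac Ct+Ct^{-b}\sum_{s\le t}s^{b-1}q_s.$$

Minkowski's inequality gives $\mathcal E_T^{1/2}\le(C/T)\sum_{t\le T}E_t^{1/2}$, and the second claim follows. For the first claim, apply the Cauchy–Schwarz inequality to the part involving $q$, and use $\sum_{t\ge s}t^{-b}\le Cs^{1-b}$. ∎

**Lemma 4.** Let $U=I_1\times\dots\times I_n$ be a box, and let $\varphi(x)=\sum_k\varphi_k(x_k)$ with $\varphi_k''$ Lipschitz on $I_k$. There are convex functions $\Psi_h$ on $U$, $h>0$, with the following properties.

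(a) $\Psi_h$ is nondecreasing in $h$, and $G\le\Psi_h\le G+Ch$.

(b) $\Psi_h-G$ is $Ch$-Lipschitz.

(c) For the quantizer $Q_p^t$, $\ \mathbb E_{t-1}\Psi_{h_t}(p_i^t)\le\Psi_{h_t}(v_i^t)$.

*Proof.* We have $G(x)=\sum_kG_k(x_k)$, where $G_k$ is convex and $G_k'(x)=\varphi_k''(x)(x-u_k^*)$. Extend $G_k$ beyond $I_k$ by its tangent lines. Then $G_k'$ is bounded and Lipschitz on $\mathbb R$. Insert a flat piece at the minimum by setting

$$G_{k,h}(x)=\begin{cases}G_k(x+h),&x<u_k^*-h,\\0,&|x-u_k^*|\le h,\\G_k(x-h),&x>u_k^*+h.\end{cases}$$

Let $\psi_{k,h}$ be the piecewise linear interpolant of $G_{k,h}$ on $h\mathbb Z$. It is convex and nonnegative, and it vanishes at $u_k^*$. Moreover, $|\psi_{k,h}'-G_k'|\le Ch$ almost everywhere, and $\psi_{k,h}\to G_k$ as $h\to0$.

For fixed $x\in I_k$, the map $h\mapsto\psi_{k,h}(x)$ is continuous and piecewise continuously differentiable. Write $x=(j+\theta)h$, and let $m$ be the slope of $\psi_{k,h}$ on $[jh,(j+1)h]$. Differentiation gives

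$$\partial_h\psi_{k,h}(x)=(1-\theta)j\big(G_{k,h}'(jh)-m\big)+\theta(j+1)\big(G_{k,h}'((j+1)h)-m\big)+O(1),$$

where the last term comes from $|\partial_hG_{k,h}|\le\sup|G_k'|$. Both differences of slopes are $O(h)$, and $(1-\theta)|j|+\theta|j+1|=|x|/h$. Thus the derivative is uniformly bounded. For a large constant $C_0$, the function

$$\Psi_h(x)=\sum_k\psi_{k,h}(x_k)+C_0h$$

therefore satisfies (a) and (b).

For (c), put $h=h_t$. Let $v$, $q$ and $p$ denote the $k$-th coordinates of the input, the proposal and the output. Condition on the other coordinates of the proposal. If one of them is infeasible, then $p=v$. Otherwise $p=q$ when $q\in I_k$, and $p=v$ when $q\notin I_k$.

If $q>\max I_k$, then $\psi_{k,h}$ is affine on $[v,q]$ and nondecreasing on $[\max I_k,q]$, so $\psi_{k,h}(v)\le\psi_{k,h}(q)$. The case $q<\min I_k$ is symmetric. Finally, $\mathbb E_{t-1}\psi_{k,h}(q)=\psi_{k,h}(v)$, because the rounding is unbiased and stays in one interval of linearity. Summing over $k$ proves (c). ∎

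**Theorem 1.** Let Assumptions 1–3 hold.

(a) Let $U$ be a box and $\varphi$ be separable with Lipschitz Hessian. For the quantizer $Q_p^t$,

$$\mathcal E_T\le\frac CT\Big(1+\sum_{t=1}^T\frac1{\Delta_t}\Big).$$

If $\Delta_t\ge\alpha t^\beta$ with $\alpha>0$ and $0<\beta\le1$, then $\mathcal E_T=O(T^{-\beta})$.

(b) For general $U$ and $\varphi$ and either quantizer,

$$\mathcal E_T\le\frac CT\Big(1+\sum_{t=1}^T\frac{t^2}{\Delta_t^2}\Big).$$

If $\Delta_t\ge\alpha t^\beta$ with $\alpha>0$ and $1\le\beta\le3/2$, then $\mathcal E_T=O(T^{2-2\beta})$.

*Proof.* (a) Put $E_t=N^{-1}\sum_i\mathbb E\Psi_{h_t}(u_i^t)$. Monotonicity in $h$, convexity with double stochasticity, and Lemma 4(c) give

$$E_{t+1}\le \frac1N\sum_i\mathbb E\Psi_{h_t}(p_i^t)\le\frac1N\sum_i\mathbb E\Psi_{h_t}(v_i^t).$$

By Lemma 4(b), (5) and (6), the right side is at most

$$E_t-\frac{1+\kappa}t\,\mathbb Eg_t+\frac Ct\Big(\frac1t+\tilde h_t\Big).$$

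Since $E_t-Ch_t\le\mathbb Eg_t\le E_t$, Lemma 3 applies with $b=1+\kappa$ and $q_t=\tilde h_t$.

(b) The three-point identity gives, for $p,v\in U$,

$$G(p)\le G(v)+L_\varphi\|p-v\|\big(\|v-u^*\|+\|p-v\|\big).$$

By (5) and Young's inequality,

$$G(p_i^t)\le G(v_i^t)+\frac\kappa{2t}G(u_i^t)+C(t^{-2}+th_t^2).$$

Combining this with (6) and the convexity of $G$ yields

$$g_{t+1}\le\Big(1-\frac{1+\kappa/2}t\Big)g_t+C(t^{-2}+t\tilde h_t^2).$$

Apply Lemma 3 with $E_t=\mathbb Eg_t$ and $q_t=(t\tilde h_t)^2$. In both parts, replacing $\tilde h_t$ by $h_t$ in the final sum costs only a constant factor. ∎

**Remark 2.** Charging the worst-case variance $h_t^2$ at every step would require $\Delta_t/\sqrt t\to\infty$, even without constraints. Lemma 4 avoids this charge because $\Psi_h$ is affine on every grid cell.

### 3.2 Failure on sets other than boxes

In this subsection the quantizer is $Q_p^t$, the origin is interior to $U$, and

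$$\varphi(u)=\tfrac12\|u\|^2,\qquad f_1(u)=\dots=f_N(u)=\tfrac12\|u-y\|^2,\qquad\gamma_t=1/t.\tag{7}$$

Thus $u^*$ is the projection of $y$ onto $U$. The resolution is sublinear and grows regularly, in the following sense.

**Assumption 4.** With $\eta_t=\Delta_t-\Delta_{t-1}$, one has $\Delta_t/t\to0$ and $t\eta_t/\Delta_t\to\beta>0$.

Examples are $\alpha t^\beta$ with $0<\beta<1$, and $t/\ln\ln t$ for large $t$. The assumption implies $\eta_t\to0$, $\Delta_t\to\infty$, and $\Delta_{\lfloor Kt\rfloor}/\Delta_t\to K^\beta$ for every $K>0$. All times below exceed a sufficiently large deterministic $t_0$.

We measure states in grid units, writing $V_i^t=\Delta_tv_i^t$ and $P_i^t=\Delta_tp_i^t$. Proposals then lie in $\mathbb Z^n$. Let $\rho(x)=\inf\{\tau>0:x\in\tau U\}$ be the gauge of $U$. A proposal $z$ is accepted exactly when $\rho(z)\le\Delta_t$, so a point that is acceptable once remains acceptable. By (4) and (5),

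$$V_i^t=\sum_j[W(t-1)]_{ij}P_j^{t-1}+A_i^t,\qquad A_i^t=\eta_tu_i^t+\Delta_t(v_i^t-u_i^t),\qquad\|A_i^t\|\le C\eta_t.\tag{8}$$

The *spread* $\max_{i,j}\|P_i^t-P_j^t\|_\infty$ is bounded by a constant, again by (5).

Call a time *active* if some proposal is accepted. Call it *synchronized at $z$* if every node proposes $z$ and $z$ is accepted. From (8),

$$\|\bar P^t-\bar P^{t-1}\|\le C\eta_t+\sqrt n\,\mathbf 1\{t\text{ is active}\}.\tag{9}$$

The next lemma will let us treat the network as a single lattice walk.

**Lemma 5.** Let $\sigma$ be a finite stopping time. Let $X$ count the active times after $\sigma$, up to and including the first synchronized one. If no later time is synchronized, $X$ counts all of them. Then $\mathbb E_\sigma X^2\le C$.

*Proof.* It suffices to find constants $m'$ and $c$ such that $X\le m'$ has conditional probability at least $c$, from every state. Restarting after every $m'$ active times then gives a geometric tail. We construct the required event in three stages. Distances in this proof are taken in the maximum norm.

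*Stage 1: reducing the spread.* Fix a large integer $m_0$, put $m=m_0^2$, and take $t_0$ so large that $\|A_i^t\|_\infty\le m^{-2}$. Consider the event that, for the next $m$ steps, each coordinate $x$ of each $V_i^t$ is rounded to $\lfloor x+1/m\rfloor$. Its probability is at least $m^{-nNm}$.

Let $M_k$ be the integer part of the smallest $k$-th coordinate among the $P_i^\sigma$. On this event, induction shows that after $l\le m$ steps all $k$-th coordinates are at least $M_k-l/m^2$. Indeed, every proposal has $k$-th coordinate at least $M_k$, and a rejection leaves $V_i^t$ unchanged.

By double stochasticity and the bound on the spread, the sum of all coordinates of $P_i^t-V_i^t$, over all nodes and all $m$ steps, is therefore at least $-C$. Each of these coordinates is at most $1/m$. Hence

$$\sum_{t=\sigma+1}^{\sigma+m}\sum_i\|P_i^t-V_i^t\|_1\le C,$$

with $C$ independent of $m$. One of the $m_0$ consecutive blocks of length $m_0$ contributes at most $C/m_0$. By Lemma 1 and (8), the spread at the end of that block is at most $C(\theta_2^{m_0}+1/m_0)$. Choose $m_0$ to make this at most $\epsilon/8$. Thus, with probability at least $c$, the spread falls to $\epsilon/8$ within $m$ steps. Stage 2 starts at the first such time.

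*Stage 2: the next acceptance.* If no further time is active, then $X\le m$. Otherwise let $t$ be the next active time. Before $t$ every node keeps $V_i$, so Lemma 1 shows that the $V_i^t$ have spread at most $\epsilon/4$.

Condition on $t$, on the least index $i$ whose proposal is accepted, and on that proposal $z$. All $V_j^t$ are within $1+\epsilon/4$ of $z$. The nodes $j<i$ keep $V_j^t$. The proposals of the nodes $j>i$ are unaffected by the conditioning, and each is within $1$ of $z$ with probability at least $2^{-n}$. So, with probability at least $2^{-nN}$, all $P_j^t$ are within $1+\epsilon/4$ of $z$, and one of them equals $z$.

*Stage 3: spreading $z$.* For the next $NH$ steps, require every node that receives $z$, from itself or a neighbor, to propose $z$. Require every other node to propose a point within $1$ of $z$.

For large $t_0$, all states then stay within $1+\epsilon/3$ of $z$. A node that receives $z$ has $V_j$ within

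$$(1-\epsilon)(1+\epsilon/3)+\|A_j\|_\infty\le1-\epsilon/2$$

of $z$. Each requirement therefore has probability at least $(\epsilon/2)^n$. The set of nodes at $z$ never shrinks, and it grows in every connectivity window until it contains all nodes. A synchronized time thus occurs, and we may take $m'=m+1+NH$. ∎

**Lemma 6.** Almost surely, as $t\to\infty$ and uniformly in $t'\ge t$ and $i,j$,

$$\|u_i^{t'}-u_j^t\|\le C\ln(t'/t)+o(1).$$

*Proof.* We use the strong law for martingale differences: if $b_t\uparrow\infty$ and $\sum\mathbb EY_t^2/b_t^2<\infty$, then $\sum_{s\le t}Y_s=o(b_t)$ almost surely.

Call $t$ a *departure* if $t-1$ is synchronized and $t$ is not synchronized at the same point. By (8), a departure has conditional probability at most $C\eta_t$. Let $J(t)$ count the departures through time $t$. Since $\sum\eta_t/\Delta_t^2<\infty$, the strong law gives

$$J(t')-J(t)\le C(\Delta_{t'}-\Delta_t)+o(\Delta_{t'}),\qquad J(t')=O(\Delta_{t'}).$$

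Let $X_l$ count the active times from the $l$-th departure through the first synchronized time at or after it, with the convention of Lemma 5. Put $X_l=0$ if there is no such departure. By Lemma 5, $X_l$ has a bounded second moment given the history at that departure, and it is determined by the history at the next departure. The strong law therefore gives

$$\sum_{J(t)\le l\le J(t')}X_l\le C\big(J(t')-J(t)+1\big)+o(\Delta_{t'}).$$

Only finitely many active times precede the first synchronized time. Every other active time is either counted by some $X_l$ or leaves $\bar P$ unchanged. Hence (9) gives

$$\|\bar P^{t'}-\bar P^t\|\le C(\Delta_{t'}-\Delta_t)+o(\Delta_{t'}).$$

Now use $\bar P^t=\Delta_t\bar u^{t+1}$, the boundedness of $U$, the limit $R_t\to0$, and $1-\Delta_t/\Delta_{t'}\le C\ln(t'/t)$. ∎

We next choose the problem. Let $u^*\in\partial U$ be a point at which $\rho$ is differentiable, and put $\nu=\nabla\rho(u^*)$. The algorithm commutes with reflections and permutations of the coordinates, so we may assume $\nu\ge0$. For $\lambda>0$, define

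$$S=\{k:\nu_k>0\},\qquad y=u^*+\beta\lambda\nu,\qquad a=u^*+\lambda\nu.\tag{10}$$

Then $u^*$ is the minimizer for (7).

**Definition 1.** Suppose that $a_k>0$ for all $k\in S$. Let $\ell\in\mathbb R^n$ be supported on $S$, and let $F:\mathbb R\to\mathbb R$ have a bounded, uniformly continuous derivative. The pair $(\ell,F)$ is a *drift certificate* if, for some $\zeta>0$ and all $s\ge0$,

$$\mathcal L(s):=F'(s)-\langle\ell,u^*\rangle+\sum_{k\in S,\ \nu_k\le s}a_k\big(\ell_k+F(s-\nu_k)-F(s)\big)\le-\zeta.\tag{11}$$

**Remark 3.** The meaning of (11) is as follows. Use $\Delta_t$ as the clock. The common grid point $z$ attempts a step $e_k$ at rate $a_k$. Its slack $s=\Delta_t-\rho(z)$ grows at unit rate, and the step succeeds only if the slack covers its cost $\nu_k$. Convergence requires the mean velocity of $z$ to be $u^*$, but cheap steps can use up the slack before expensive ones become possible. A certificate witnesses a wrong velocity in the direction $\ell$. The correction $F$ follows the perturbed Lyapunov function method [14].

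**Lemma 7.** If a drift certificate exists, then for every node $j$, $\ \mathbb P(\hat u_j^T\to u^*)=0$, and $\hat u_j^T$ does not converge to $u^*$ in probability.

*Proof.* Put $r_t=\|\bar P^t/\Delta_t-u^*\|=\|\bar u^{t+1}-u^*\|$, and let $r>0$ be small. In Steps 1–3, $o(1)$ denotes a quantity that can be made arbitrarily small, uniformly in the state, by taking $r$ small and then $t_0$ large. The constants do not depend on $r$. Since $\rho$ is convex, homogeneous and differentiable at $u^*$,

$$\rho(z')-\rho(z)=\langle\nu,z'-z\rangle+o(1)\|z'-z\|\tag{12}$$

whenever $z/\Delta_t$ and $z'/\Delta_t$ are within $3r$ of $u^*$.

*Step 1: the cost of resynchronizing.* For a finite stopping time $\sigma$, let $\sigma'$ be the first later time $t$ that is synchronized or has $r_t>2r$. We claim that

$$\mathbb E_\sigma\big\{\Delta_{\sigma'}-\Delta_\sigma+\|\bar P^{\sigma'}-\bar P^\sigma\|\big\}\le C.\tag{13}$$

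We first bound the growth of $\Delta$ until the next time that is active or has $r_t>2r$. Before an acceptance, the nodes follow the unquantized iteration, whose path is determined by $\mathcal F_\sigma$. Follow this path until $\Delta$ has grown by a large constant $L$. If it reaches $r_t>2r$, the wait ends within this window. Suppose that it does not.

Once $\Delta$ has grown by $1$, Lemma 1 makes the spread $o(1)$. From then on, $V_1^t$ moves by $o(1)$ per step and stays within $CL$ of its position at that time. There are two cases for this remaining part of the window.

- At some time, a coordinate $k\in S$ of $V_1^t$ has fractional part in $[1/4,3/4]$. For a small constant $\delta_0$, consider the proposal that rounds every coordinate $x$ to $\lfloor x+\delta_0\rfloor$. It has probability at least $\delta_0^n$. By (12), it changes $\rho$ by at most $-\nu_k/4+\delta_0\|\nu\|_1+o(1)<0$, so it is accepted.
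- Otherwise each coordinate in $S$ stays within $1/4$ of a fixed integer. By (12), $\rho(V_1^t)$ grows by at most $\|\nu\|_1/2+o(1)L$, while $\Delta$ grows by at least $L-2$. For large $L$, every proposal of node $1$ is accepted at the end of the window.

Thus the wait ends within the window with probability at least $\delta_0^n$. By repetition, the conditional expected growth of $\Delta$ during one wait is bounded. At most $X+1$ waits are needed to reach $\sigma'$, and whether another wait is needed is known when it begins. Lemma 5 and (9) now give (13).

*Step 2: the drift from a synchronized state.* Define

$$s_t=\Delta_t-\rho(\bar P^t)\ge0,\qquad\Phi_t=\langle\ell,\bar P^t-\Delta_tu^*\rangle+F(s_t).$$

The quantity $\Phi_t$ is a Lipschitz function of $(\Delta_t,\bar P^t)$. Let $\sigma=t-1$ be synchronized at $z$, with $r_\sigma\le r$. Write $s=s_\sigma$ and $\eta=\eta_t$. All nodes have the same value $V_i^t=z+A$, where $\|A\|\le C\eta$.

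With probability $1-O(\eta)$, all nodes propose $z$. Then $\sigma'=t$, and $\Phi$ changes by

$$\eta\big(F'(s)-\langle\ell,u^*\rangle+o(1)\big).\tag{14}$$

After any other outcome, the conditional expected changes of $\Delta$ and $\Phi$ up to $\sigma'$ are bounded in absolute value, by (13). Hence, for some constant $C_1$,

$$\mathbb E_\sigma(\Delta_{\sigma'}-\Delta_\sigma)\le C_1\eta,\qquad\mathbb E_\sigma(\Phi_{\sigma'}-\Phi_\sigma)\le C_1\eta.\tag{15}$$

Now fix $\delta>0$, and suppose that $s$ is at distance at least $\delta$ from $Z=\{0,\nu_1,\dots,\nu_n\}$. In grid units, the unprojected gradient step is $z+O(\eta)$, which is feasible. The projection is therefore inactive, and with $u=z/\Delta_{t-1}$,

$$A=\eta u+\frac{\Delta_t}t(y-u)=\eta\,(a+o(1)).$$

Outcomes in which two or more of the $nN$ rounded coordinates differ from those of $z$ have probability $O(\eta^2)$. By (13), they contribute $O(\eta^2)$ to the drift. For each $i$ and $k$, with probability $|A_k|(1+O(\eta))$ the only deviation is that node $i$ proposes $z'=z+\operatorname{sgn}(A_k)e_k$.

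If $z'$ is rejected, the next time is synchronized at $z$ with probability $1-o(1)$.

If $z'$ is accepted, compare the next $m$ steps with the process obtained by setting every $A_j$ in (8) to zero. The law of a rounding is Lipschitz in its input with respect to total variation. For fixed $m$, the two processes thus differ by $o(1)$ in total variation. In the comparison process, node $j$ copies the value, $z$ or $z'$, of node $l$ with probability $[W]_{jl}$. This is a voter model (cf. [11, 15]). By double stochasticity, the number of nodes at $z'$ is a martingale starting from $1$. As in Stage 3 of Lemma 5, every $NH$ steps produce agreement with probability at least $c$. The process therefore ends at $z'$ with probability $1/N$, and at $z$ otherwise. Its probability of lasting more than $m$ steps is uniformly small for large $m$.

The exceptional outcomes in these two cases are recognized within $m+1$ steps and have arbitrarily small probability. By (13), their contribution is negligible.

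For $k\in S$ we have $z'=z+e_k$, and (12) shows that $z'$ is accepted exactly when $s>\nu_k$. Ending at $z'$ changes $\Phi$ by $\ell_k+F(s-\nu_k)-F(s)+o(1)$. Ending at $z$ changes it by $o(1)$, as does ending at $z'$ when $k\notin S$. Summing over $i$ cancels the factor $1/N$. Together with (14), this gives

$$\mathbb E_\sigma(\Phi_{\sigma'}-\Phi_\sigma)=\eta\,(\mathcal L(s)+o(1))\qquad\text{if }\operatorname{dist}(s,Z)\ge\delta.\tag{16}$$

*Step 3: leaving a neighborhood of $u^*$.* To cover slacks near $Z$, fix a small $\xi>0$. For sufficiently small $\delta$, there is a smooth nondecreasing function $\Gamma:\mathbb R\to[0,\xi]$ whose derivative has compact support and is at least $C_1+\zeta$ within distance $\delta$ of $Z$. Separating the outcome in which all nodes propose $z$ gives

$$\mathbb E_\sigma\big(\Gamma(s_{\sigma'})-\Gamma(s)\big)\ge\eta\big(\Gamma'(s)-C\xi-o(1)\big),$$

with $C$ independent of $\Gamma$. Put

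$$M_t=\Phi_t-\Gamma(s_t)+\frac{\zeta}{2C_1}\Delta_t.$$

Use (15) near $Z$, and (11) and (16) elsewhere. Choosing $\xi$, then $\delta$ and $\Gamma$, then $r$ and $t_0$, we obtain

$$\mathbb E_\sigma(M_{\sigma'}-M_\sigma)\le\eta\big(-\zeta/2+C\xi+o(1)\big)\le0$$

at every synchronized time with $r_\sigma\le r$. Also $|\Phi_t|\le C(r_t\Delta_t+1)$, because $\rho(\Delta_tu^*)=\Delta_t$. For small $r$, it follows that $c\Delta_t\le M_t\le C\Delta_t$ whenever $r_t\le3r$.

Fix a large $t$ and work on the event $r_t\le r$. Set $\sigma_0=t$ and $\sigma_{l+1}=\sigma_l'$, and stop at the first $l$ with $r_{\sigma_l}>r$. One step changes $r_t$ by an amount tending to zero, so all these times satisfy $r_{\sigma_l}\le3r$. The stopped sequence $(M_{\sigma_l})_{l\ge1}$ is a nonnegative supermartingale, and $\mathbb E_tM_{\sigma_1}\le C\Delta_t$ by (13).

If $r_{t'}\le r$ throughout $[t,Kt]$, this sequence reaches $c\Delta_{\lfloor Kt\rfloor}$. The maximal inequality for nonnegative supermartingales gives

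$$\limsup_{t\to\infty}\ \mathbb P\big(r_{t'}\le r\text{ for all }t'\in[t,Kt]\big)\le CK^{-\beta},\qquad K>1,\tag{17}$$

with $C$ independent of $K$.

*Step 4: passing to the averaged state.* We use the classical Tauberian argument for slowly oscillating sequences [16]. For $0<\omega<1$ and $t'=\lceil(1+\omega)t\rceil$, the mean of $u_j^l$ over $t<l\le t'$ equals $(t'\hat u_j^{t'}-t\hat u_j^t)/(t'-t)$. By Lemma 6, almost surely as $t\to\infty$,

$$\max_{t\le l\le t'}r_l\le C\omega+\frac C\omega\big(\|\hat u_j^t-u^*\|+\|\hat u_j^{t'}-u^*\|\big)+o(1).$$

Fix $\omega$ with $C\omega<r/2$. On the event $\hat u_j^T\to u^*$, we then have $r_l\le r$ eventually. By (17), this event has probability at most $CK^{-\beta}$ for every $K$, hence probability zero.

Finally, for fixed $K$, the interval $[t,Kt]$ is covered by a bounded number of intervals of this form. Convergence in probability would make the probability in (17) tend to $1$, which is impossible for large $K$. ∎

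It remains to find a certificate for every set that is not a box.

**Theorem 2.** Let $U$ be compact and convex, contain the origin in its interior, and not be a box. Let Assumption 4 hold. There is $y\in\mathbb R^n$, depending only on $U$ and $\beta$, such that DQMD with the quantizer $Q_p^t$ and the Euclidean data (7) satisfies

$$\mathbb P(\hat u_j^T\to u^*)=0,\qquad\limsup_{T\to\infty}\mathbb E\|\hat u_j^T-u^*\|^2>0.$$

This holds for every network satisfying Assumption 1, all initial states and every node $j$.

*Proof.* The gauge $\rho$ is differentiable almost everywhere. At each point $x$ of differentiability, $\langle\nabla\rho(x),\cdot\rangle\le\rho$, with equality at $x$. Thus $\rho$ is the supremum of these linear functions over any dense set of such points. If almost every gradient were parallel to a coordinate axis, $U=\{\rho\le1\}$ would be a box.

Consequently, $\nabla\rho$ has at least two nonzero coordinates on a set of positive measure. Choose a point of this set whose own coordinates are nonzero and have distinct absolute values, and rescale it to a point $u^*\in\partial U$. Use the notation (10), with $\lambda$ so large that $a_k>0$ on $S$. Relabel the coordinates so that $1,2\in S$, with $\nu_1=\max_S\nu_k$ and $\nu_2=\min_S\nu_k$.

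*Case 1: $\nu_1=\nu_2$.* Take $F=0$ and $\ell=\pm(a_2e_1-a_1e_2)$. The sum in (11) vanishes for every $s$. Moreover, $\langle\ell,u^*\rangle=\pm\lambda\nu_1(u_1^*-u_2^*)\ne0$. One choice of sign makes $\mathcal L$ a negative constant.

*Case 2: $\nu_1>\nu_2$ and $u_1^*<0$.* Take $F=0$ and $\ell=-e_1$. Then $\mathcal L(s)\le u_1^*<0$.

*Case 3: $\nu_1>\nu_2$ and $u_1^*>0$.* Take $\ell=e_1$. Let $F$ vanish on $(-\infty,\nu_2]$, equal $(s-\nu_2)^2/(\nu_1-\nu_2)^2$ on $[\nu_2,\nu_1]$, and continue along its tangent line afterwards. This function is convex and nondecreasing. For $s\ge\nu_1$,

$$F(s)-F(s-\nu_1)\ge F(\nu_1)-F(0)=1.$$

Hence every summand in (11) is nonpositive. Choose $s_0>\nu_2$ with $F'(s_0)\le u_1^*/2$. Then $\mathcal L(s)\le-u_1^*/2$ for $s\le s_0$. For $s>s_0$, keeping only the summand $k=2$ gives

$$\mathcal L(s)\le\sup F'-u_1^*-a_2\big(F(s_0)-F(s_0-\nu_2)\big).$$

The last difference is positive and independent of $\lambda$, whereas $a_2\to\infty$ as $\lambda\to\infty$. So (11) holds for large $\lambda$.

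In each case Lemma 7 applies. ∎

Theorems 1(a) and 2 together give the dichotomy.

**Corollary 1.** Fix a network satisfying Assumption 1, a resolution satisfying Assumption 4, the Euclidean mirror map and the quantizer $Q_p^t$. Let $U$ be compact and convex with the origin in its interior. Then $\mathcal E_T\to0$ for all objectives satisfying Assumption 3 if and only if $U$ is a box.

## 4 Discussion for a special case

Theorem 2 may place $y$ far from $U$. On the unit ball, which is the constraint set in the experiment of [1], failure is instead the typical behavior.

**Corollary 2.** Let $U=\{u:\|u\|\le1\}$, and let Assumptions 1 and 4 hold. The conclusions of Theorem 2 hold for every $y\notin U$ that has two nonzero coordinates of different absolute values.

*Proof.* Here $\nu=u^*=y/\|y\|$, $\lambda=(\|y\|-1)/\beta$ and $a=(1+\lambda)\nu$. After reflections and relabeling, $\nu_1=\max_S\nu_k>\nu_2=\min_S\nu_k$. Take $\ell=e_1/a_1-e_2/a_2$, so that $\langle\ell,u^*\rangle=0$.

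Choose a smooth $F_0$ with $F_0(s)=-s$ for $s\le\nu_2$, $F_0(s)=s$ for $s\ge\nu_1$, and $F_0(s)\le s$ for all $s\ge0$. With $F=\xi F_0$,

$$\mathcal L(s)\le\begin{cases}-\xi,&0\le s<\nu_2,\\-1+C\xi,&\nu_2\le s<\nu_1,\\ \xi(1-\langle a,\nu\rangle)=-\xi\lambda,&s\ge\nu_1.\end{cases}$$

For small $\xi>0$ this is a drift certificate, and Lemma 7 applies. ∎

The experiment of [1] uses $\Delta_t=t$ and $\Delta_t=t^{3/2}$, which lie outside Assumption 4.

**Remark 4.** The obstruction comes from the rejection rule (3), and the coarse grid can be kept if that rule is avoided. In the Euclidean case, suppose that Assumption 3 holds on a box $U'\supset U$ with integer vertices. The functions $f_i+D\operatorname{dist}(\cdot,U)$ satisfy it with $2D$ in place of $D$, and their sum is minimized over $U'$ at $u^*$. Run probabilistic DQMD on this problem with integer resolutions. No proposal is rejected, and Theorem 1(a) applies. The iterates may leave $U$, but projecting the output onto $U$ does not increase its error.

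## 5 Examples

The following two examples show that the exponents in Theorem 1 cannot be improved. Both hold over every network satisfying Assumption 1.

**Example 1.** Let $0<\beta\le1$, $\Delta_t=\lceil t^\beta\rceil$ and $U=[0,1]$. Use the data (7) with $y=1/(2N)$, and the quantizer $Q_p^t$. Then $\mathcal E_T\ge cT^{-\beta}$ for all large $T$.

*Proof.* The projection is never active, and no proposal is rejected. The mean rounding errors $Y_s=\bar p^s-\bar v^s$ are martingale differences, and $\bar u^{t+1}-y=t^{-1}\sum_{s\le t}sY_s$. In $T^{-1}\sum_{t\le T}\bar u^t$, the coefficient of $Y_s$ is $(s/T)\sum_{t=s}^{T-1}1/t$. This is at least $1/8$ for $T/4\le s\le T/2$. By orthogonality,

$$\mathcal E_T\ge\frac1{64}\sum_{T/4\le s\le T/2}\mathbb EY_s^2.$$

At least $cT^\beta$ of these times satisfy $\Delta_s=\Delta_{s-1}+1$. At such a time, the integer $N\Delta_s\bar p^s$ has conditional mean

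$$N\Delta_{s-1}\bar p^{s-1}+\frac12+N\Big(1-\frac{\Delta_s}s\Big)(\bar u^s-y).$$

The first term is an integer. The last tends to zero in probability, by Lemma 3 as applied in Theorem 1(a). So, with probability tending to one, the conditional mean is at distance at least $1/4$ from $\mathbb Z$. Hence $\mathbb EY_s^2\ge c/\Delta_s^2$ at these times, and summation proves the claim. ∎

**Example 2.** Let $1\le\beta\le3/2$, $\Delta_t=\alpha t^\beta$ and $b=\sqrt2/\alpha$. Put $\pi(x)=x_1+x_2$, and take

$$U=[-b,b]\times[-4b,4b],\qquad\varphi(x)=\tfrac12\big(x_1^2+\pi(x)^2\big),\qquad f_i=B_\varphi(\cdot,y),\qquad y=(2b,-2b).$$

Assumptions 2 and 3 hold with $\delta_f=1$. For either quantizer,

$$\liminf_{T\to\infty}T^{2\beta-2}\,\mathcal E_T\ge\frac1{72\,\alpha^2(2-\beta)^4}.$$

*Proof.* In the coordinates $(x_1,\pi(x))$, step (2) is the Euclidean projection of $w=(1-1/t)u_i^t+y/t$. In particular, $u^*=(b,-b)$ and $\pi(u^*)=0$. Note that $th_t\le b$.

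We check by induction that every $u_i^{t+1}$ has first coordinate at least $b-h_t$ and satisfies $|\pi(u_i^{t+1})|\le2b$. The preceding bounds give $w_1\ge b$ and $|\pi(w)|\le2b(1-1/t)$. Both inequalities also hold at $t=1$, where $w=y$. Hence $v_i^t=(b,\pi(w)-b)$. Step (3) changes each coordinate by at most $h_t\le b/t$, and averaging preserves the resulting bounds.

The second coordinate of the proposal is always feasible. A rejection therefore occurs exactly when the first coordinate is rounded up. Let $\vartheta_t$ be the fractional part of $b\Delta_t=\sqrt2\,t^\beta$. For $Q_p^t$, step (3) changes $\pi$ by $-h_t\vartheta_t(1-\vartheta_t)$ in expectation. For $Q_d^t$, the change is at most $-h_t\vartheta_t$. In both cases, $m_t=\mathbb E\pi(\bar u^t)$ satisfies

$$t\,m_{t+1}\le(t-1)m_t-\alpha^{-1}t^{1-\beta}\vartheta_t(1-\vartheta_t).$$

For $1\le\beta<2$, the sequence $\sqrt2\,t^\beta$ is uniformly distributed modulo one [17, Chapter 1]. The averages of $\vartheta_t(1-\vartheta_t)$ therefore tend to $1/6$. Summation by parts, followed by averaging over time, gives

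$$m_{t+1}\le-\frac{(1+o(1))\,t^{1-\beta}}{6\alpha(2-\beta)},\qquad\frac1T\sum_{t\le T}m_t\le-\frac{(1+o(1))\,T^{1-\beta}}{6\alpha(2-\beta)^2}.$$

The claim follows from Jensen's inequality and $\pi(x)^2\le2\|x-u^*\|^2$. ∎

**Remark 5.** At $\beta=3/2$, Theorem 1(b) improves the rate $O(1/\sqrt T)$ of [1, Corollary 2] to $O(1/T)$, and Example 2 shows that no $\beta\in[1,3/2)$ guarantees this rate. At $\beta=1$, the example shows that a nonvanishing term in [1, Corollary 1] is unavoidable, also for the probabilistic quantizer. Since its constraint set is a box, it further shows that separability of $\varphi$ cannot be dropped from Theorem 1(a).

## 6 Conclusion

The resolution needed by probabilistic DQMD depends on the geometry of the constraint. On boxes with smooth separable mirror maps, any nondecreasing unbounded resolution suffices. In the Euclidean case, every other compact convex set with the origin in its interior defeats every resolution satisfying Assumption 4. For $\Delta_t=\alpha t^\beta$ with $1\le\beta\le3/2$, the worst-case mean-square error has order $T^{2-2\beta}$ for both quantizers.

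We have not optimized the dependence of the constants on the dimension or the network. It remains open whether Euclidean DQMD fails on every such set other than a box at exactly linear resolution, and which pairs of a general mirror map and a constraint set admit sublinear resolution.
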